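# Optimal co-adapted coupling of the Kolmogorov diffusion before an exponential time: finite winding and a 12/7 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how two copies of the Kolmogorov diffusion come together when they are coupled co-adaptedly so as to maximize the probability of meeting before an independent exponential time. Jansons and Metcalfe described their separation as spiralling into the origin with infinite winding number. We prove that, under every optimal coupling, almost every path that reaches the origin winds only finitely often. It ends in a single quadrant, and follows a cusp $|y|\propto|x|^{12/5}$ for all but a vanishing fraction of the remaining time. At a small time $s$ before the meeting, the separation of the two time integrals is asymptotic to a constant multiple of $s^{12/7}$.

We also obtain a three-term expansion of the optimal probability of failure on one side of the cusp. All the coefficients are explicit in terms of one number, the slope of this probability along the $x$ axis at the origin.

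*Keywords:* Kolmogorov diffusion, co-adapted coupling, stochastic control, winding number. *MSC:* 60J60, 93E20.

## 1. Introduction

A coupling compares the laws of two copies of a Markov process by building both on one probability space and arranging for them to meet. It is *co-adapted* if neither copy anticipates the noise that drives the other. Markovian couplings are the main example. When the noise is degenerate, some coordinates of the separation can be steered only indirectly, and the best co-adapted coupling is hard to identify.

This paper concerns the simplest such process, the Kolmogorov diffusion $(B,\int B\,dt)$. Ben Arous, Cranston and Kendall [2] coupled it by alternating reflection and synchronous coupling, so that the separation circles the origin in shrinking loops (see also [8, §3.1]). Kendall and Price [9] treated iterated integrals, and raised the problem of maximizing the probability of meeting before an independent exponential time.

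Some such criterion is needed, because Banerjee and Kendall [1] showed that no Markovian coupling strategy is best for all deadlines at once. Related obstructions for kinetic Langevin diffusions are given in [3]. These results concern the law of the meeting time, and do not describe the paths of an optimal coupling.

The closest work is that of Jansons and Metcalfe [6], who studied the exponential-time problem by numerical and formal asymptotic methods. They found a band of the plane in which the diffusion of the separation is switched off. Paths enter it across a *diffusion-off boundary* and leave across a *diffusion-on boundary*. They asserted that successful paths must wind infinitely often, and conjectured a near-field exponent for the diffusion-off boundary by considering one half-turn. They gave no near-field law for the diffusion-on boundary.

We ask whether optimal paths really do spiral, and prove that they do not. Almost surely on the event of meeting, an optimal path has a last turn, after which it slides into the origin along a cusp. The exponents of this motion are neither diffusive nor ballistic. They come from a correction to the leading-order probability of failure.

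In §2 we formulate the control problem. In §3 we explain the exponents by a balance of costs and state the results. In §4 we find the rate at which a control pays for switching the diffusion off. In §5 we show that an optimal path near the cusp follows it to the origin with high probability, and in §6 that almost every successful optimal path eventually does so. We close in §7 with the questions that remain open.

## 2. Formulation

Let $B^{(1)}$ and $B^{(2)}$ be Brownian motions in a common filtration. The separation $Z=(X,Y)$ of the Kolmogorov diffusions that they drive satisfies $dY=X\,dt$, where $X$ is a continuous martingale with $d\langle X\rangle\le4\,dt$. Every such martingale arises in this way: take the Brownian motions $N\pm X/2$, where $N$ is a continuous martingale orthogonal to $X$ with $\langle N\rangle_t=t-\langle X\rangle_t/4$.

If the exponential time has rate $\lambda$, we measure $t$, $x$ and $y$ in units of $1/\lambda$, $(2/\lambda)^{1/2}$ and $(2/\lambda^3)^{1/2}$. The rate is then $1$, and a *control* from $z=(x,y)$ is the law of a continuous martingale $X$, with its integral $Y$, such that
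$$
Z_0=z,\qquad d\langle X\rangle_t=2\theta_t\,dt,\qquad 0\le\theta_t\le1,\qquad dY_t=X_t\,dt .
$$
The path *diffuses* when $\theta=1$ (reflection coupling) and *waits* when $\theta=0$ (synchronous coupling).

Let $H$ be the hitting time of the origin, with $e^{-\infty}=0$, and put
$$
\phi(z)=\sup\mathbb E\,e^{-H},\qquad u=1-\phi,\qquad f(r)=u(0,r)\quad(r\ge0).
$$
Thus $u$ is the least probability of failure, and $u(-z)=u(z)$. The Bellman equation of this problem is the backward equation $x\phi_y+[\phi_{xx}]^+=\phi$ of [6]. We assume no smoothness of $\phi$, and do not require controls to be Markovian or to take only the values $0$ and $1$.

We use the standard dynamic programming principle for the weak formulation (see [4, 5]). The controls from a given point form a compact set and $e^{-H}$ is upper semicontinuous on path space. Optimal controls therefore exist, and can be chosen measurably in $z$. Since controls are stable under conditioning and concatenation,
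$$
u(z)\le\mathbb E\big[1-e^{-\tau}+e^{-\tau}u(Z_\tau)\big] \tag{1}
$$
for every control and every stopping time $\tau$. If the control is optimal and $\tau\le H$, equality holds. In that case, on $\{\tau<\infty\}$, the conditional law of the future is almost surely an optimal control from $Z_\tau$.

For $x\ge0$, let $T$ be the first zero of $X$ and $A=\int_0^TX_t\,dt$. Write $\mathbb E^\circ$ for expectation under $\theta\equiv1$. Then $\mathbb E^\circ e^{-T}=e^{-x}$, and for $x>0$ the area $A$ has the density (see [7])
$$
p_x(\alpha)=c_0\,x\,\alpha^{-4/3}e^{-x^3/(9\alpha)},\qquad c_0=\frac1{3^{2/3}\Gamma(1/3)} . \tag{2}
$$

Throughout, $R=-Y$. The letters $C$ and $c$ denote positive constants that may change from line to line, and do not depend on the starting point or the control.

## 3. The terminal scaling law

### 3.1. A balance of costs

This subsection is heuristic and is not used in the proofs.

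Consider a path at $(x,-r)$, with $x$ and $r$ small and positive. It can reduce $r$ by waiting, at cost $dr/x$. It can reduce $x$ by diffusing, but it may first make a large excursion. When $r=0$, this costs $\kappa\,dx$ for some constant $\kappa$.

When $r>0$ the cost is lower, since an excursion of area less than $r$ does not carry the path across the $x$ axis. An excursion of area of order $r$ has probability of order $r^{-1/3}dx$, and an overshoot of that size costs about $r^{1/2}$. The cost of reducing $x$ is therefore $(\kappa-6\mu r^{1/6})\,dx$ for some $\mu>0$.

It follows that the path should keep some $r$ in reserve. After an integration by parts, the cost of descending to the origin along a curve $x(r)$ is a boundary term plus
$$
\int\Big(\frac1x+\mu xr^{-5/6}\Big)dr .
$$
The integrand is least when $x=\mu^{-1/2}r^{5/12}$.

### 3.2. Statement of results

We show in Lemma 5 that $\kappa=\lim_{x\downarrow0}u(x,0)/x$ exists and lies in $[1,\infty)$. Define
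$$
\mu=\frac{3^{1/3}\,\Gamma(5/6)}{\Gamma(1/3)^2}\sqrt{2\pi\kappa},\qquad g(r)=\mu^{-1/2}r^{5/12},\qquad \xi_t=\frac{|X_t|}{g(|Y_t|)} .
$$
The *cusp* is the curve $|x|=g(|y|)$ in $xy<0$, that is, $|y|=\mu^{6/5}|x|^{12/5}$.

**Theorem 1.** *Take any optimal control from any $z\ne0$. Then $\mathbb P(H<\infty)>0$, and the following hold almost surely on $\{H<\infty\}$.*

*(i) $X_tY_t<0$ throughout some interval $(H-\delta,H)$. In particular, the path has finite winding number about the origin.*

*(ii) As $s\downarrow0$,*
$$
|Y_{H-s}|\sim\Big(\frac{7s}{12\sqrt\mu}\Big)^{12/7}.
$$

*(iii) The path slides along the cusp, in the sense that*
$$
\liminf_{t\uparrow H}\xi_t=1,\qquad \lim_{s\downarrow0}\frac1s\int_{H-s}^H\big(\theta_t+|\xi_t-1|\big)\,dt=0 .
$$

Jansons and Metcalfe also asked whether near-field asymptotic expansions can be found. The proof of Theorem 1 gives one beside the cusp.

**Theorem 2.** *Fix $L\ge1$. As $r\downarrow0$, uniformly for $g(r)\le x\le Lg(r)$,*
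$$
1-\phi(x,-r)=\kappa x-6\mu\,x\,r^{1/6}+\tfrac{24}7\sqrt\mu\;r^{7/12}+O(r^{5/8}).
$$

Neither theorem assumes anything about the shape of the no-diffusion region. If it is a band, as observed numerically in [6], we obtain the near-field law of its diffusion-on boundary.

**Corollary 3.** *Let $b<a<0$ be continuous decreasing functions on $(0,x_0)$. Suppose that some optimal control from a point $z\neq0$ obeys the following rule, and its reflection in the origin, almost surely for almost every $t<H$. When $0<X_t<x_0$,*

- *$\theta_t=0$ if $b(X_t)<Y_t<a(X_t)$;*
- *$\theta_t=1$ if $Y_t\le b(X_t)$ or $Y_t>a(X_t)$.*

*Then $a(x)\sim-\mu^{6/5}x^{12/5}$ as $x\downarrow0$.*

## 4. The cost of waiting

### 4.1. A first bound

We use a cycle modelled on the couplings of [2, 9]. From $(0,\pm r)$, given $\ell>0$:

1. diffuse until $|X|=\ell$;
2. if $XY<0$, wait until $Y=0$;
3. diffuse until $X=0$.

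Let $A_1$ be the integral of $|X|$ over stage 1, and let $J$ indicate that this stage ends with $X$ of the same sign as $Y_0$. Stage 1 has mean duration $\ell^2/2$, so $\mathbb EA_1\le\ell^3/2$. Also $\mathbb EJ=\frac12$. Stage 2 lasts at most $((1-J)r+A_1)/\ell$. If it ends at time $\sigma$, then
$$
\mathbb E\sigma\le\ell^2+\frac r{2\ell},\qquad X_\sigma Y_\sigma\ge0,\qquad |Y_\sigma|\le Jr+A_1 . \tag{3}
$$

**Lemma 4.** *The function $f$ is nondecreasing, subadditive and locally Lipschitz on $(0,\infty)$. For some $K$, $f(r)\le K\sqrt r$ for all $r$, and $f'(r)\le K/\sqrt r$ for almost all $r$.*

*Proof.* For $q>0$, the scaling $(t,X,Y)\mapsto(q^{2/3}t,q^{1/3}X,qY)$ preserves the class of controls. For $n\ge1$ we have $1-e^{-H}\le1-e^{-nH}\le n(1-e^{-H})$. Hence $f(r)\le f(qr)\le q^{2/3}f(r)$ for $q\ge1$. This gives the first assertion, and $f'(r)\le 2f(r)/(3r)$.

It remains to bound $f$ by $\omega(r)=\min(1,K\sqrt r)$ for some $K\ge1$. Run one cycle with $\ell=\sqrt r$, ending at time $t_1$ with $|Y|=r_1>0$. Then $r_1\le Jr+A_1+A_3$, where $A_3$ has density $p_\ell$.

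Suppose that $r\le K^{-2}$. Then $\mathbb E[1-e^{-t_1}]\le3\ell$ and $\mathbb E\,\omega(A_1)\le K\ell^{3/2}\le K^{1/2}\ell$. By (2),
$$
\mathbb E\,\omega(A_3)=\int_0^1\mathbb P(A_3>s^2/K^2)\,ds\le9c_0K^{2/3}\ell .
$$
Since $\omega$ is subadditive, for large $K$ we obtain
$$
\mathbb E\big[1-e^{-t_1}+e^{-t_1}\omega(r_1)\big]\le\tfrac12\omega(r)+(3+K^{1/2}+9c_0K^{2/3})\sqrt r\le\omega(r).
$$
For $r>K^{-2}$, the left side is trivially at most $\omega(r)=1$.

Repeat the cycle with $\ell=\sqrt{r_n}$, giving end times $t_n\uparrow t_\infty$. Then $1-e^{-t_n}+e^{-t_n}\omega(r_n)$ is a supermartingale, so $\mathbb E[1-e^{-t_\infty}]\le\omega(r)$. Each cycle takes $|X|$ from $0$ to $\sqrt{r_n}$. If $t_\infty<\infty$, continuity of $X$ forces $r_n\to0$, and so $Z_{t_\infty}=0$. Thus $H\le t_\infty$ and $f\le\omega$. ∎

### 4.2. Free diffusion in a half-plane

We measure all controls against free diffusion, charged only for overshooting the $x$ axis. Put $F(y)=f(y^+)$ and
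$$
U(x,y)=\mathbb E^\circ\big[1-e^{-T}+e^{-T}F(y+A)\big],\qquad x\ge0 .
$$
Then $0\le U\le1$, and Brownian scaling shows that $U$ is continuous. By the Markov property and interior parabolic regularity, $U$ is smooth in $x>0$, where
$$
k:=-U_{xx}=1-U+xU_y . \tag{4}
$$
Since $U_y=\mathbb E^\circ[e^{-T}F'(y+A)]\ge0$, we have $k\ge0$.

Let $G(x,y)=\mathbb E^\circ F'(y+A)$. Lemma 4, (2) and the bound $p_x\le Cx^{-3}$ give
$$
G(x,y)\le Cx^{-3/2}\quad(y\in\mathbb R),\qquad G(x,-r)\le Cxr^{-5/6}\quad(r>0). \tag{5}
$$
The Green function of free diffusion killed at $0$ is $\min(x,w)$. Writing $1-e^{-T}=\int_0^Te^{-t}dt$ and using the Markov property, we find
$$
0\le G-U_y=\mathbb E^\circ\!\int_0^Te^{-t}G(Z_t)\,dt\le C\!\int_0^\infty\!\min(x,w)\,w^{-3/2}dw\le Cx^{1/2}. \tag{6}
$$

Set $V=u-U$ on $x\ge0$. The next lemma identifies $k$ as the exact cost rate of waiting.

**Lemma 5.** *For every control from $z=(x,y)$ with $x\ge0$, and every stopping time $\tau\le T$,*
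$$
V(z)\le\mathbb E\Big[\int_0^\tau e^{-t}(1-\theta_t)k(Z_t)\,dt+e^{-\tau}V(Z_\tau)\Big], \tag{7}
$$
*with equality for optimal controls. Moreover $0\le V(x,y)\le f(y^-)=V(0,y)$. The limit $\kappa$ exists in $[1,\infty)$, and*
$$
\kappa x-Cx^{3/2}\le U(x,0)\le\kappa x\qquad(0\le x\le1), \tag{8}
$$
$$
\kappa|x|\big(1-C|x|^{1/2}-C|y|^{1/6}\big)\le u(x,y)\le\kappa|x|+f(|y|)\qquad(|x|\le1). \tag{9}
$$

*Proof.* By (4), the bounded process $1-e^{-t}+e^{-t}U(Z_t)$ has drift $e^{-t}(1-\theta_t)k(Z_t)\ge0$ before $T$. Subtracting the resulting identity from (1) gives (7). Equality holds for optimal controls because $T\le H$.

Take $\tau=T$, and note that $V(0,y)=f(y^-)$. An optimal control gives $V\ge0$. Free diffusion gives $V\le f(y^-)$, since $Y$ increases until $T$. In particular, $u=U$ when $x,y\ge0$.

By (4) and (5), $0\le-U_{xx}(x,0)\le1+Cx^{-1/2}$. As $U(0,0)=0$, this proves that $\kappa$ exists and is finite, and gives (8). We have $\kappa\ge1$ because $U(x,0)\ge1-e^{-x}$.

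For (9) we may take $x\ge0$. If $y\ge0$, subadditivity gives $U(x,0)\le u(x,y)\le U(x,0)+f(y)$. If $y=-r<0$, then (5) gives $0\le U(x,0)-U(x,-r)\le Cxr^{1/6}$, and $0\le V\le f(r)$. Now apply (8). ∎

### 4.3. Failure on the $y$ axis

To evaluate $k$ we need the leading term of $f$. For $\nu>0$ and $r\ge0$, define
$$
W_\nu(x,r)=\max_{0\le p\le\nu}\big(2\sqrt{pr}-px\big)=
\begin{cases}2\sqrt{\nu r}-\nu x,&x\le\sqrt{r/\nu},\\ r/x,&x>\sqrt{r/\nu}.\end{cases}
$$
This function is continuous and convex in $x$, and $0\le W_\nu\le2\sqrt{\nu r}+\nu x^-$. For $r>0$ it is $C^1$, with $x^+\partial_rW_\nu\le1$.

Let $\tilde R_t=r-\int_0^tX_s^+\,ds$. Itô's formula, applied to mollifications of $W_\nu$, shows that under every control
$$
W_\nu(X_t,\tilde R_t)+t\quad\text{is a submartingale until }\tilde R=0. \tag{10}
$$

**Lemma 6.** *For all $r>0$, $|f(r)-\sqrt{8\kappa r}|\le Cr^{5/8}$.*

*Proof.* It suffices to treat small $r$. Apply (1) at the end of stage 2 of the cycle. By (3), (9) and Lemma 4,
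$$
f(r)\le\ell^2+\frac r{2\ell}+\kappa\ell+\tfrac12f(r)+K\ell^{3/2}.
$$
The choice $\ell=\sqrt{r/(2\kappa)}$ gives $f(r)\le\sqrt{8\kappa r}+Cr^{3/4}$.

For the lower bound, take an optimal control from $(0,-r)$ and put $h=r^{3/8}$. Let $\tau$ be the first time at which $|X|=h$, $\tilde R=0$ or $t=h$. Then $\tau\le H$, because $R\ge\tilde R$. Also $|Y_\tau|\le r+h^2\le2h^2$. Equality in (1), together with (9), gives
$$
f(r)\ge(1-Cr^{1/8})\,m,\qquad m:=\mathbb E\big[\tau+\kappa|X_\tau|\big].
$$
Hence $m\le C\sqrt r$, and $\mathbb P(\tilde R_\tau>0)\le m/h\le Cr^{1/8}$.

Since $\mathbb EX_\tau=0$, we have $\mathbb E|X_\tau|=2\,\mathbb EX_\tau^-$. Thus (10) with $\nu=2\kappa$ gives
$$
\sqrt{8\kappa r}=W_{2\kappa}(0,r)\le m+\sqrt{8\kappa r}\;\mathbb P(\tilde R_\tau>0).
$$
The lower bound follows. ∎

In particular, $f(r)\ge2\sqrt r$ for small $r$.

### 4.4. The cost rate in the near field

**Lemma 7.** *For $0<x,r\le1$, with $\xi=x/g(r)$,*
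$$
G(x,-r)=\mu xr^{-5/6}\Big(1+O\big(r^{1/8}+\min(1,x^3/r)\big)\Big), \tag{11}
$$
$$
k(x,-r)=(1+\xi^2)\Big(1+O\big(x+r^{1/8}+x^3/r\big)\Big). \tag{12}
$$

*Proof.* We have $G(x,-r)=\int_0^\infty p_x(r+\rho)f'(\rho)\,d\rho$. The exponential factor in $p_x(r+\rho)$ differs from $1$ by at most $\min(1,x^3/r)$. Integration by parts and Lemma 6 give
$$
\int_0^\infty\frac{f'(\rho)\,d\rho}{(r+\rho)^{4/3}}=\frac43\int_0^\infty\frac{f(\rho)\,d\rho}{(r+\rho)^{7/3}}=\sqrt{2\kappa}\;\mathrm B\big(\tfrac12,\tfrac56\big)\,r^{-5/6}\big(1+O(r^{1/8})\big),
$$
where $\mathrm B$ is the Beta function. Since $c_0\sqrt{2\kappa}\,\mathrm B(\frac12,\frac56)=\mu$, this proves (11).

By (4), (6) and $0\le U(x,-r)\le\kappa x$, we have $k=1+xG+O(x)$. As $\mu x^2r^{-5/6}=\xi^2$, we obtain (12). ∎

## 5. Sliding along the cusp

The time needed to travel down the cusp from $y=-r$ is
$$
S(r)=\int_0^r\frac{d\rho}{g(\rho)}=\tfrac{12}7\sqrt\mu\;r^{7/12}.
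$$
Along any path in the quadrant $x>0>y$,
$$
\frac d{dt}S(R_t)=-\xi_t . \tag{13}
$$
By Lemma 7, the cost rate of waiting is close to $2\xi+(1-\xi)^2$. The first term is an exact derivative, by (13), and the second penalizes departure from the cusp. We shall show that an optimal control pays almost none of this penalty.

### 5.1. The cost of sliding

**Lemma 8.** *For small $r$ and all $x\ge g(r)$, $V(x,-r)\le2S(r)(1+Cr^{1/8})$.*

*Proof.* Let $M(\rho)$ be the supremum of $V(x,-\rho_1)$ over $0<\rho_1\le\rho$ and $x\ge g(\rho_1)$. From any such point we may diffuse until we meet the cusp or the $x$ axis. This costs nothing in (7), and $V=0$ on the axis. So $M(\rho)$ is also the supremum over those points that lie on the cusp.

From $(g(\rho),-\rho)$, with $\rho\le r$, wait until $R=\rho':=\rho(1-\rho^{1/8})$. During this time $1\le\xi\le1+C\rho^{1/8}$ and $X^3/R\le C\rho^{1/4}$. By (12), $k\le2\xi(1+Cr^{1/8})$. Put $\Psi=2(1+Cr^{1/8})S$ with this constant. Then (7) and (13) give
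$$
V(g(\rho),-\rho)-\Psi(\rho)\le M(\rho')-\Psi(\rho').
$$

Let $\Delta(\rho)=\sup_{\rho_1\le\rho}(M(\rho_1)-\Psi(\rho_1))^+$. Since $\Psi$ and $\rho\mapsto\rho'$ are increasing on $(0,r]$, the last inequality implies $\Delta(\rho)\le\Delta(\rho')$. The iterates of $\rho\mapsto\rho'$ tend to $0$, and $\Delta\le f$. Hence $\Delta(r)=0$. ∎

For the rest of this section, take an optimal control from $(x,-r)$, where
$$
x\ge g(r)\quad\text{and}\quad\epsilon:=xr^{-1/3}\ \text{ is sufficiently small.} \tag{14}
$$
These conditions imply $r^{1/12}\le C\epsilon$. Put $h=\epsilon^{1/2}r^{1/3}$. Let $\tau$ be the first time at which $X\in\{0,h\}$, $R=\epsilon r$ or $t=\epsilon$, and let
$$
I=\int_0^\tau\big(\theta_t+|1-\xi_t|\big)\,dt .
$$

**Lemma 9.** *Under (14),*
$$
V(x,-r)=2S(r)\big(1+O(\epsilon^{1/2})\big),\qquad \mathbb P(R_\tau>\epsilon r)\le C\epsilon^{1/2},\qquad \mathbb EI\le C\epsilon^{1/4}S(r).
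$$

*Proof.* Itô's formula for $X^2$ and $X^3$ gives $\mathbb E\int_0^\tau\theta\,dt\le xh/2$ and $\mathbb E\int_0^\tau\theta X\,dt\le xh^2/6$. Therefore
$$
\mathbb E\int_0^\tau\theta(1+\xi)\,dt\le\frac{xh}2+\frac{xh^2}{6g(\epsilon r)}\le C\epsilon\,S(r). \tag{15}
$$

Before $\tau$ we have $X^3/R\le\epsilon^{1/2}$, while $X$, $R^{1/8}$ and $t$ are all at most $C\epsilon$. Equality in (7), with (12) and Lemma 8, gives
$$
\mathbb E\int_0^\tau(1-\theta)(1+\xi^2)\,dt+\mathbb EV(Z_\tau)\le(1+C\epsilon^{1/2})V(x,-r)\le2S(r)(1+C\epsilon^{1/2}). \tag{16}
$$

We next bound the three ways of stopping before $R$ reaches $\epsilon r$.

- Optional stopping gives $\mathbb P(X_\tau=h)\le x/h=\epsilon^{1/2}$.
- If $X_\tau=0$, then $V(Z_\tau)\ge f(\epsilon r)\ge2\sqrt{\epsilon r}$. By (16), this has probability at most $Cr^{1/12}\epsilon^{-1/2}\le C\epsilon^{1/2}$.
- By (15) and (16), $\mathbb E\tau\le CS(r)\le C\epsilon^7$. So $\mathbb P(\tau=\epsilon)\le C\epsilon^6$.

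This proves the second assertion, and shows that $\mathbb ES(R_\tau)\le C\epsilon^{1/2}S(r)$. By (13) and (15),
$$
\mathbb E\int_0^\tau(1-\theta)\,2\xi\,dt\ge2S(r)(1-C\epsilon^{1/2}).
$$
Comparison with (16) proves the first assertion, and also gives
$$
\mathbb E\int_0^\tau(1-\theta)(1-\xi)^2\,dt\le C\epsilon^{1/2}S(r).
$$
Finally, $I\le2\int_0^\tau\theta(1+\xi)\,dt+\int_0^\tau(1-\theta)|1-\xi|\,dt$. The third assertion follows from (15), the Cauchy–Schwarz inequality and $\mathbb E\tau\le CS(r)$. ∎

*Proof of Theorem 2.* Write
$$
u(x,-r)=U(x,0)-\int_0^rU_y(x,-\rho)\,d\rho+V(x,-r).
$$
Here $x=O(r^{5/12})$ and $\epsilon=O(r^{1/12})$. By (8), the first term is $\kappa x+O(x^{3/2})$. By (6) and (11), the integral is $6\mu xr^{1/6}+O(rx^{1/2}+xr^{7/24}+x^{3/2})$. By Lemma 9, the last term is $2S(r)+O(r^{7/12+1/24})$. Each error is $O(r^{5/8})$. ∎

### 5.2. From one scale to the next

The following elementary fact does not need optimality.

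**Lemma 10.** *Let $\psi$ be continuous and strictly increasing with $\psi(0)=0$, and let $0<q<1$. Take any control from $(x_1,-r_1)$, where $0<x_1\le\psi(r_1)$. Outside an event of probability at most*
$$
\frac{\psi(r_1)-x_1}{\psi(r_1)-qx_1},
$$
*the path meets the curve $X=\psi(R)$ before $X$ falls to $qx_1$. In particular, with probability at least $x_1/(2\psi(r_1))$ it meets this curve before $H$.*

*Proof.* Until one of the two events occurs, $qx_1\le X\le\psi(r_1)$, so one occurs by time $r_1/(qx_1)$. Apply optional stopping to $X$. For the last statement, take $q=\frac12$. ∎

**Lemma 11.** *Assume (14), and put $\eta=\epsilon^{1/20}$. There is a stopping time $\zeta\le H$ such that, with probability at least $1-C\eta$, the path stays in $x>0>y$ on $[0,\zeta]$ and*
$$
\frac r6\le R_\zeta\le\frac r2,\qquad 1\le\xi_\zeta\le2,\qquad \inf_{t\le\zeta}\xi_t\ge1-3\eta,\qquad \int_0^\zeta\big(\theta+|1-\xi|\big)dt\le\eta S(r).
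$$

*Proof.* Let $\mathcal A=\{R_\tau=\epsilon r,\ I\le\eta^3S(r)\}$. Lemma 9 gives $\mathbb P(\mathcal A^c)\le C\eta^2$.

We first show that $\xi$ is unlikely to drop far below $1$. Let $\tau_1$ be the first time at which $\xi=1-3\eta$, and let $\mathcal D=\{\tau_1<\tau,\ R_{\tau_1}\ge r/6\}$. On $\mathcal D$, write $\rho=R_{\tau_1}$. By the maximal inequality for nonnegative martingales, $X$ stays below $(1-2\eta)g(\rho)$ on $[\tau_1,\tau]$ with conditional probability at least $\eta$.

If it does so and $R_\tau=\epsilon r$, then $\xi\le1-\eta$ while $R$ falls from $\rho$ to $(1-\eta)\rho$. By (13),
$$
I\ge\eta\big(S(\rho)-S((1-\eta)\rho)\big)\ge c\eta^2S(r),
$$
so $\mathcal A$ fails. Thus $\eta\,\mathbb P(\mathcal D)\le\mathbb P(\mathcal A^c)$, and $\mathbb P(\mathcal D)\le C\eta$.

We now construct $\zeta$. Let $\tau_2$ be the first time at which $R\le r/2$ and $|\xi-1|\le\eta$. On $\mathcal A$ we have $\tau_2<\tau$ and $R_{\tau_2}\ge r/3$. Otherwise $|1-\xi|\ge\eta\xi/2$ while $R$ falls from $r/2$ to $r/3$, and (13) gives $I\ge c\eta S(r)$.

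Let $\zeta$ be the first time from $\tau_2$ onwards at which $\xi\ge1$, or $H$ if that is earlier. Condition on the path up to $\tau_2$, on the event $\{\tau_2<\tau,\ R_{\tau_2}\ge r/3\}$. If $\xi_{\tau_2}\ge1$, then $\zeta=\tau_2$. Otherwise apply Lemma 10 with $\psi=g$ and $q=0.9$. Outside an event of conditional probability at most $10\eta$, $X$ stays positive until $\zeta$ and
$$
g(R_\zeta)=X_\zeta\ge0.9(1-\eta)g(r/3)\ge g(r/6).
$$

Discard this exceptional event, $\mathcal A^c$ and $\mathcal D$. On what remains, $R\ge r/6>\epsilon r$ on $[0,\zeta]$. Hence $\zeta<\tau$, and all the stated bounds hold. ∎

Let $\mathcal E$ be the event that $H<\infty$ and conclusions (i)–(iii) of Theorem 1 hold.

**Proposition 12.** *There is $\epsilon_1>0$ such that $\mathbb P(\mathcal E)\ge\frac12$ for every optimal control from $(x,-r)$ with $g(r)\le x\le\epsilon_1r^{1/3}$.*

*Proof.* Apply Lemma 11 repeatedly, which is allowed because the control remains conditionally optimal. If the first $n$ steps succeed, the next starts at a point $(x_n,-r_n)$ with $r_n\le2^{-n}r$ and $g(r_n)\le x_n\le2g(r_n)$. Its parameters satisfy
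$$
\epsilon_n\le2\mu^{-1/2}r_n^{1/12}\le2\cdot2^{-n/12}\epsilon,\qquad \eta_n\le2\cdot2^{-n/240}\eta .
$$
So all steps succeed with probability at least $1-C\eta$. This exceeds $\frac12$ when $\epsilon_1$ is small.

Suppose that they all succeed. By (13), the step starting at $(x_n,-r_n)$ lasts at most $(1+\eta_n)S(r_n)$. These durations are summable, so the path reaches the origin in finite time without leaving the quadrant. This gives (i), and also $\liminf\xi_t\ge1$.

For $t$ in the same step we have $R_t\ge r_n/6$, so
$$
\int_t^H\big(\theta+|1-\xi|\big)\,ds\le\sum_{j\ge n}\eta_jS(r_j)\le C2^{-n/240}S(R_t).
$$
Since $S(R_t)=\int_t^H\xi\,ds$, it follows that $H-t\sim S(R_t)$, which is (ii). The same estimate now gives the integral limit in (iii), and that limit forces $\liminf\xi_t\le1$. ∎

## 6. Reaching the cusp

We must still exclude an approach to the origin that avoids the region of Proposition 12. The main point is that an optimal path between the parabola $x=2\sqrt r$ and the cusp mostly waits.

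### 6.1. The waiting region

**Lemma 13.** *Let $r$ be small, $2\sqrt r\le x\le g(r)$ and $\xi=x/g(r)$. Under any optimal control from $(x,-r)$, the probability that $|X-x|$ reaches $x/10$ before $R$ reaches $r/2$ is at most $C\xi^2$.*

*Proof.* By (4) and (5), $k(x,-\rho)\le1+Cx^2\rho^{-5/6}$. Waiting until $R=0$ in (7) therefore gives
$$
V(x,-r)\le\frac rx+Cxr^{1/6}\le\frac rx(1+C\xi^2). \tag{17}
$$

Now take the optimal control and put $h=r^{1/3}$. Let $\tau$ be the first time at which $X\in\{0,h\}$ or $R=0$. Let $\tau'\le\tau$ be the first time at which $|X-x|=x/10$ or $R=r/2$.

Consider $W=W_1(X,R)$, which lies in $[0,2\sqrt r]$ until $\tau$. On $[0,\tau']$ we have $X>\sqrt R$, so $W=R/X$, with drift $2\theta R/X^3-1$. Using this before $\tau'$ and (10) afterwards, we obtain
$$
\frac rx+\mathbb E\int_0^{\tau'}e^{-t}\,\frac{2\theta R}{X^3}\,dt\le(1+2\sqrt r)\,\mathbb E\int_0^\tau e^{-t}dt+\mathbb E\big[e^{-\tau}W_1(X_\tau,R_\tau)\big]. \tag{18}
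$$

We compare the right side with (7). Before $\tau$ we have $k\ge1-\kappa h$, and $\mathbb E\int_0^\tau\theta\,dt\le xh/2$. At time $\tau$ there are three cases.

- If $R_\tau=0$, then $W=0$.
- If $X_\tau=0$, then $W=2\sqrt{R_\tau}\le f(R_\tau)=V(Z_\tau)$.
- If $X_\tau=h$, then $W\le r/h$. This has probability at most $x/h$, and $xr/h^2=xh$.

By equality in (7), the right side of (18) is thus at most $(1+Ch)V(x,-r)+Cxh$.

Since $x\ge2\sqrt r$, we have $h\le C\xi^2$. Also $xh\le C\xi^2r/x$. By (17), the expectation on the left of (18) is at most $C\xi^2r/x$. On $[0,\tau']$ we have $R/X^3\ge cr/x^3$, and $\tau'\le r/x\le1$. Hence
$$
\mathbb E(X_{\tau'}-x)^2=2\,\mathbb E\int_0^{\tau'}\theta\,dt\le C\xi^2x^2 .
$$
Chebyshev's inequality completes the proof. ∎

### 6.2. Proof of Theorem 1

By (9), $u(z)\to0$ as $z\to0$. Brownian scaling then gives $\phi>0$ everywhere, so $\mathbb P(H<\infty)>0$.

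Call a set $Q\subset\mathbb R^2\setminus\{0\}$ *good* if, for some $p>0$, we have $\mathbb P(\mathcal E)\ge p$ under every optimal control from every point of $Q$ sufficiently near the origin. Finite unions of good sets are good, and $-Q$ is good whenever $Q$ is.

Under an optimal control, $\mathbb P(H\ge t)\le u(z)/(1-e^{-t})$. With Doob's inequality, this shows that $H$ and $\sup_{t\le H}|Z_t|$ tend to $0$ in probability as $z\to0$, uniformly over optimal controls. Conditional optimality therefore gives the following criterion.

> Let $Q'$ be good and closed in $\mathbb R^2\setminus\{0\}$. Suppose that optimal paths from points of $Q$ near the origin, with probability bounded away from zero, either meet $Q'$ before $H$ or have $H=\infty$. Then $Q$ is good.

We show in turn that six sets are good. The first five lie in $y=-r<0$.

1. *$Q_1=\{g(r)\le x\le\epsilon_1r^{1/3}\}$.* This is Proposition 12. In particular, the cusp is good.

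2. *$Q_2=\{\delta g(r)\le x\le g(r)\}$, for any $\delta\in(0,1)$.* By Lemma 10, the path meets the cusp before $H$ with probability at least $\delta/2$.

3. *$Q_3=\{2\sqrt r\le x\le\delta g(r)\}$, for small $\delta$.* Apply Lemma 13 repeatedly until $\xi>\delta$. A successful step halves $r$ and multiplies $x$ by a factor in $[0.9,1.1]$. It therefore increases $x/\sqrt r$, and multiplies $\xi$ by a factor in $[1.2,1.5]$. The total probability of failure is at most $C\delta^2\sum_{j\ge0}1.2^{-2j}$. Fix $\delta\le\frac23$ so that this is at most $\frac12$. If no step fails, the path ends in $Q_2$.

4. *$Q_4=\{\delta'\sqrt r\le x\le2\sqrt r\}$, where $\delta'=1/(2\kappa+2K)$.* By Lemma 10, the path meets the parabola $x=2\sqrt r$ before $H$ with probability at least $\delta'/4$. Near the origin this parabola lies in $Q_3$.

5. *$Q_5=\{0\le x\le\delta'\sqrt r\}$.* Here $u\le(\kappa+K)\sqrt r$, by (9). While $R>0$ and the path has not met $Q_4$, $\sqrt R$ decreases at rate at most $\delta'/2$. A path that avoids $Q_4$ before $H$ thus has $H\ge2\sqrt r/\delta'$. For small $r$, this has probability at most $(\kappa+K)\delta'=\frac12$.

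6. *$Q_6=\{x>0,\ y\ge-(x/\epsilon_1)^3\}$.* By the Dambis–Dubins–Schwarz theorem, $X_t=\beta(\int_0^t\theta\,ds)$, where $\beta$ is a free diffusion from $x$. If $T<\infty$, then $A\ge\int_0^T\theta X\,dt$, which is the area under $\beta$ up to its first zero. By (2), that area exceeds $(x/\epsilon_1)^3$ with a positive probability independent of $x$. On this event, either $H=\infty$ or the path meets the positive $y$ axis before $H$. That half-axis lies in $-Q_5$.

These sets and their reflections cover a punctured neighbourhood of the origin, which is therefore good.

Now start from any $z\neq0$, and let $\sigma_n$ be the first time at which $|Z|\le1/n$. Then $\sigma_n\uparrow H$. For some $p>0$ and all large $n$,
$$
\mathbb P(\mathcal E\mid\mathcal F_{\sigma_n})\ge p\quad\text{almost surely on }\{\sigma_n<\infty\}.
$$
The event $\mathcal E$ is determined by the path before $H$. By Lévy's zero–one law, these conditional probabilities converge almost surely to its indicator. Hence $\mathcal E$ holds almost surely on $\{H<\infty\}$. ∎

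### 6.3. Proof of Corollary 3

Fix a path that obeys the rule and lies in $\mathcal E$. By symmetry, suppose that it ends in $x>0$. By (iii), we can choose times $t_n\uparrow H$ on this final stretch at which the rule holds and $\theta_{t_n}<1$, with
$$
\xi_{t_n}\to1,\qquad \frac{H-t_{n+1}}{H-t_n}\to1 .
$$
We may assume that $X<x_0$ from $t_1$ until $H$. The rule gives $b(X_{t_n})<Y_{t_n}\le a(X_{t_n})$.

Inside the open band, $X$ is constant and $Y$ increases. So after $t_1$ the path reaches $y=a(x)$, and it cannot then return below this curve. For large $n$, therefore,
$$
a(X_{t_n})=Y_{t_n}\sim-\mu^{6/5}X_{t_n}^{12/5}.
$$
By (ii), $X_{t_{n+1}}/X_{t_n}\to1$. Monotonicity of $a$ extends the asymptotic relation to all $x\downarrow0$. ∎

## 7. Discussion

An optimal coupling that succeeds finishes without further turns. The difference of the time integrals closes monotonically, like $s^{12/7}$, an exponent between the diffusive value $3/2$ and the ballistic value $2$. For all but a vanishing fraction of the remaining time, the difference of the Brownian motions is of order $s^{5/7}$. The share of reflection coupling tends to zero. This contrasts with Fuller's deterministic problem for the same double integrator, whose optimal trajectories wind infinitely often in finite time [10].

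The effect is easy to miss. The sharp leading-order bound in Lemma 6 comes from a cycle that waits until it reaches the $x$ axis, so the advantage of keeping a reserve appears only at higher order. Moreover, the cusp separates from the Brownian scale $x=r^{1/3}$ only by a factor of order $r^{1/12}$. A factor of ten requires twelve decades in $y$, which may explain why the simulations in [6] showed a spiral.

We have not computed $\kappa$, proved that the optimal control is unique, or established the band structure assumed in Corollary 3. We also make no claim about the diffusion-off boundary.

For the power-law flows $v(x)=\operatorname{sgn}(x)|x|^\beta$ of [6], the balance of §3.1 suggests a cusp $|y|\propto|x|^{\gamma}$ with
$$
\gamma=\frac{(1+\beta)^2(2+\beta)}{\beta^2+3\beta+1}.
$$
We have proved this only for $\beta=1$, the case that is a coupling problem. It would be interesting to know whether optimal couplings of the iterated Kolmogorov diffusions of [9] also end by following a deterministic curve.
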